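# Optimal Quadratic Spline Losses for ℓ₁-Regularized Solution Paths

Claude

*Autonomous unpublished manuscript*

We determine which quadratic spline loss with $M$ knots should be used to fit a logistic model along a piecewise linear solution path. Existing constructions approximate the logistic loss, and we show that this choice has the wrong order of bias. For log-odds in $[-B,B]$, the smallest possible bias is asymptotic to $B^3/(48M^3)$, whereas the best approximations to the logistic loss have bias asymptotic to $\{\log\cosh(B/2)\}^2/(4M^2)$. Every sequence of convex spline losses with bias $o(M^{-2})$ converges, after rescaling, to the exponential loss of AdaBoost. Consequently, asymptotic unbiasedness is possible exactly when $M\gg n^{1/6}$, but combining it with efficiency requires $M\gg n^{1/4}$. We also find the exact order of bias associated with any smooth loss in a model with finitely many responses. For an exponential family on $r$ points and a sufficiently short parameter interval, the optimal order is $M^{-(r+1)}$.

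KEY WORDS: Exponential loss; Fisher consistency; Free-knot spline; LARS; Solution path.

## 1. INTRODUCTION

In logistic regression, a response $Y\in\{0,1\}$ has log-odds $\eta_0(\mathbf X)=\beta_0+\mathbf X'\beta$ given a $p$-dimensional predictor $\mathbf X$. From $n$ observations and a loss $\tilde L$, sparse estimates of the coefficients are obtained along the solution path

$$(\tilde\beta_0(\lambda),\tilde\beta(\lambda))=\arg\min\Big[\frac1n\sum_{i=1}^n\tilde L(y_i,\beta_0+\mathbf x_i'\beta)+\lambda\|\beta\|_{\ell_1}\Big].\tag{1}$$

Efron et al. (2004) computed this path for squared error loss, and Rosset and Zhu (2007) showed that it remains piecewise linear for piecewise quadratic losses. The logistic loss has a curved path, which Park and Hastie (2007) followed numerically. Yuan and Zou (2009) instead considered quadratic spline losses

$$\tilde L(y,\eta)=a_0(y)\eta^2+b_0(y)\eta+c_0(y)+\sum_{j=1}^M d_j(y)(\eta-\kappa_j(y))_+^2,\tag{2}$$

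and computed (1) by a generalized Lars algorithm. The algorithm takes a step whenever a fitted value crosses a knot, so $M$ should be small.

Yuan and Zou chose the spline to be uniformly close to the logistic loss. Their bounds give a coefficient error of order $M^{-3/2}$, and interpolating the derivative of the loss gives $M^{-2}$. The piecewise quadratic constructions of Marlin, Khan, and Murphy (2011) and Anceschi et al. (2024) also target the logistic loss. But many losses are Fisher consistent for the same coefficients (Buja, Stuetzle, and Shen 2005; Reid and Williamson 2010). One is the exponential loss

$$L_{\exp}(y,\eta)=2e^{(1/2-y)\eta}$$

underlying AdaBoost (Friedman, Hastie, and Tibshirani 2000). No loss of the form (2) is exactly Fisher consistent. Which one comes closest?

In this article we answer this question, which does not appear to have been studied. The optimal bias has order $M^{-3}$, and no approximation to the logistic loss attains it. It is attained by an explicit approximation to $L_{\exp}$, and $L_{\exp}$ is the only possible limit of splines whose bias is $o(M^{-2})$.

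Section 2 gives these results with sharp constants and derives their consequences for solution paths. Section 3 treats other links and response distributions. Proofs are in the Appendix.

## 2. OPTIMAL SPLINE LOSSES FOR LOGISTIC REGRESSION

Fix $B>0$. Let $\mathcal S_M$ be the class of losses (2) that are convex in $\eta$. The knots are free and may depend on $y$.

### 2.1 Bias of a Spline Loss

Let $E_\theta$ denote expectation when the log-odds equal $\theta$. We define the *bias* of a loss by

$$\Delta(\tilde L)=\sup\Big\{|t-\theta|:\ |\theta|\le B,\ t\in\arg\min_\eta E_\theta\tilde L(Y,\eta)\Big\},\tag{3}$$

with $\Delta=\infty$ if a minimum is not attained. This error persists with infinite data, even in the intercept-only model at the start of the path. Write $\Delta_M^*=\inf_{\tilde L\in\mathcal S_M}\Delta(\tilde L)$.

Up to additive constants, a loss is determined by

$$g_0(\eta)=\partial_\eta\tilde L(0,\eta),\qquad g_1(\eta)=-\partial_\eta\tilde L(1,\eta).$$

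For $\tilde L\in\mathcal S_M$ these are continuous and piecewise linear, with $g_0$ nondecreasing and $g_1$ nonincreasing. Where both are positive, set

$$d(\eta)=\log\frac{g_0(\eta)}{g_1(\eta)}-\eta,\qquad \alpha(\eta)=\frac12\log\{g_0(\eta)g_1(\eta)\}.\tag{4}$$

The log-ratio is the link implied by the loss (Reid and Williamson 2010), so $d$ measures its distortion.

**Lemma 1.** If $\Delta(\tilde L)=\epsilon<B$, then $g_0,g_1>0$ and $|d|\le\epsilon$ on $(-B+\epsilon,B-\epsilon)$. Conversely, if these inequalities hold on a neighborhood of $[-B-\epsilon,B+\epsilon]$, then $\Delta(\tilde L)\le\epsilon$.

The function $\alpha$ identifies which Fisher consistent loss is being approximated. It is $0$ for the exponential loss and $-\log\{2\cosh(\eta/2)\}$ for the logistic loss.

We say that a sequence of losses *converges* to a differentiable loss $L$ if its derivatives converge pointwise to those of $L$ on $(-B,B)$. By convexity, pointwise convergence of the losses implies this, and the convergence of derivatives is then locally uniform.

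### 2.2 The Optimal Loss

For $\sigma>0$, put

$$\epsilon=\sinh\sigma-\sigma,\qquad \rho=1+\cosh\sigma,\qquad \phi(t)=\log\frac{\rho+t}{\rho-t}-t.\tag{5}$$

Let $a\in(\sinh\sigma,\rho)$ and $h>0$ solve

$$\phi(a)=\epsilon,\qquad e^{h/2}=1+\frac{h}{\rho-a},\tag{6}$$

and choose $\sigma$ so that $Mh/2+a+\epsilon=B$. With $c_j=(j-M/2)h$, define $\tilde L_M^*$ by

$$g_0(\eta)=\max_{0\le j\le M}e^{c_j/2}(\rho+\eta-c_j),\qquad g_1(\eta)=g_0(-\eta).\tag{7}$$

**Theorem 1.** The loss $\tilde L_M^*$ exists, belongs to $\mathcal S_M$, and has bias exactly $\sinh\sigma-\sigma$. As $M\to\infty$,

$$\Delta_M^*\sim\Delta(\tilde L_M^*)\sim\frac{B^3}{48M^3}.$$

Up to a common factor, $g_0$ and $g_1$ linearly interpolate $e^{\eta/2}$ and $e^{-\eta/2}$ on two slightly offset grids. Both exponentials satisfy $g''=g/4$, so their relative interpolation errors cancel to second order in $g_0/g_1$. The offset improves the constant. Every quadratic piece has positive curvature, so the pseudoresponses in the generalized Lars algorithm are always defined.

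### 2.3 The Price of Approximating Other Losses

The cancellation just described is peculiar to the exponential loss. For a $\frac12$-Lipschitz function $\omega$, let $L_\omega$ be the loss with $g_0=e^{\omega+\eta/2}$ and $g_1=e^{\omega-\eta/2}$. These are the convex losses with $d=0$, and even functions $\omega$ correspond to margin losses.

**Theorem 2.**

(a) If $\tilde L\in\mathcal S_M$ has bias $\epsilon<B$, then for all $|s|,|t|<B-\epsilon$,

$$|\alpha(t)-\alpha(s)|\le(2M+1)\operatorname{arccosh}(e^{2\epsilon}).\tag{8}$$

Hence any sequence with $(M+1)^2\Delta\to0$, rescaled so that $\alpha(0)=0$, converges to $L_{\exp}$.

(b) Let $\omega$ be even, with total variation $V$ on $[-B,B]$. Every sequence $\tilde L^{[M]}\in\mathcal S_M$ converging to $L_\omega$ satisfies

$$\liminf_{M\to\infty}M^2\Delta(\tilde L^{[M]})\ge V^2/16,$$

and for some such sequence $M^2\Delta(\tilde L^{[M]})\to V^2/16$.

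For the logistic loss, the constant is $\{\log\cosh(B/2)\}^2/4$. The lower bound also covers all convex splines of the form $\tilde b(\eta)-y\eta$ used by Yuan and Zou. These have $g_0+g_1=1$, so by Lemma 1 they converge to the logistic loss whenever their bias tends to zero.

### 2.4 ℓ₁-Regularized Solution Paths

Write $\mathbf Z=(1,\mathbf X')'$. Let $\gamma^*$ be the true value of $\gamma=(\beta_0,\beta')'$, and let $\tilde\gamma(\lambda)$ denote the path (1). The standard oracle inequality argument (Bühlmann and van de Geer 2011) shows that the rate $M^{-3}$ passes to the path with no factor depending on $p$.

**Corollary 1.** Consider a fixed design with $n^{-1}\sum_ix_{ij}^2\le1$ and $|\eta_0(\mathbf x_i)|\le B-\Delta(\tilde L_M^*)$, where $M\ge1$. Put $\|u\|_n^2=n^{-1}\sum_i(\mathbf z_i'u)^2$. Let $S$ index the intercept and the nonzero coefficients, and suppose that, for some $\nu>0$,

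$$\nu\|u_S\|_{\ell_1}\le|S|^{1/2}\|u\|_n\quad\text{whenever}\quad\|u_{S^c}\|_{\ell_1}\le3\|u_S\|_{\ell_1}.$$

There is a constant $C=C(B)$ such that, with probability at least $1-\delta$, the path of $\tilde L_M^*$ satisfies

$$\|\tilde\gamma(\lambda)-\gamma^*\|_n\le C\big(\lambda|S|^{1/2}/\nu+M^{-3}\big)$$

simultaneously for all $\lambda\ge C[n^{-1}\log\{(2p+2)/\delta\}]^{1/2}$.

For fixed $p$, we can say exactly how many knots are needed. Assume that the observations are iid, $\mathbf X$ is bounded, $E\mathbf{ZZ}'$ is nonsingular, and $|\eta_0(\mathbf X)|\le B'<B$.

Call a sequence $\tilde L^{[n]}\in\mathcal S_{M_n}$ *asymptotically unbiased* if $\sqrt n\,\Delta(\tilde L^{[n]})\to0$. Say that it *tracks* a loss $L$, whose path is $\hat\gamma_L$, if for every $K$

$$\sup_{0\le\lambda\le K/\sqrt n}\sqrt n\,\|\tilde\gamma(\lambda)-\hat\gamma_L(\lambda)\|\to0\quad\text{in probability}.$$

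This is the scale of $\lambda$ studied by Knight and Fu (2000). With $v=\operatorname{var}(Y\mid\mathbf X)$, define

$$\Sigma_{\rm ML}=(E[v\mathbf{ZZ}'])^{-1},\qquad \Sigma_{\exp}=(E[\sqrt v\,\mathbf{ZZ}'])^{-1}E[\mathbf{ZZ}'](E[\sqrt v\,\mathbf{ZZ}'])^{-1}.$$

**Theorem 3.**

(a) An asymptotically unbiased sequence exists if and only if $M_n/n^{1/6}\to\infty$.

(b) If $M_n=O(n^{1/4})$, then every asymptotically unbiased sequence, rescaled so that $\alpha(0)=0$, tracks $L_{\exp}$. In particular, $\sqrt n(\tilde\gamma(0)-\gamma^*)\Rightarrow N(0,\Sigma_{\exp})$.

(c) Suppose that $\Sigma_{\exp}\ne\Sigma_{\rm ML}$. An asymptotically unbiased sequence with $\sqrt n(\tilde\gamma(0)-\gamma^*)\Rightarrow N(0,\Sigma_{\rm ML})$ exists if and only if $M_n/n^{1/4}\to\infty$. It can then be chosen to track the logistic loss.

Thus, between the two thresholds, removing the bias forces the sampling behavior of the exponential loss, however the knots and coefficients are chosen.

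### 2.5 Example: Two Knots

For $M=2$ and $B=5$, solving (5) and (6) gives $\sigma\approx0.761$, $a\approx1.540$, and $h\approx3.384$. To three decimals,

$$g_0(\eta)=\max\{0.184(\eta+5.688),\ \eta+2.304,\ 5.430(\eta-1.080)\},$$

and the bias over $[-5,5]$ is $0.076$.

The two-knot spline that Yuan and Zou (2009, eq. 36) fitted on the same interval has population minimizer $\{P_\theta(Y=1)-0.5\}/0.18$. Its error is $0.28$ at $\theta=1$ and $2.26$ at $\theta=5$.

The efficiency cost in Theorem 3(b) can also be appreciable. If $X$ is uniform on $\{-1,0,1\}$ and $\eta_0(X)=4X$, the relative efficiency for the intercept is $(E\sqrt v)^2/Ev\approx0.69$.

## 3. OTHER RESPONSE MODELS

Now let $Y$ take finitely many values, with positive, infinitely differentiable probabilities $q_y(\theta)$. The definitions of $\mathcal S_M$, $\Delta$, and $\Delta_M^*$ are unchanged.

### 3.1 Order of a Smooth Loss

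Let $L$ be infinitely differentiable in $\eta$, with $\partial_\eta^2L>0$ on $[-B,B]$, and put

$$m_j(\theta)=E_\theta[\partial_\eta^jL(Y,\theta)],\qquad|\theta|\le B.$$

Assume Fisher consistency, that is, $m_1\equiv0$.

**Theorem 4.** Let $k\ge2$.

(a) If $m_j\equiv0$ for $3\le j\le k$, then some sequence $\tilde L^{[M]}\in\mathcal S_M$ converges to $L$ with bias $O(M^{-k})$.

(b) If $m_{k+1}\not\equiv0$, then every sequence $\tilde L^{[M]}\in\mathcal S_M$ converging to $L$ has $\liminf M^k\Delta(\tilde L^{[M]})>0$.

The order is therefore decided by the first nonquadratic term of the risk at its minimum. The condition $m_3\equiv0$ resembles the parameterizations of Anscombe (1964), although here the parameter is fixed and the loss varies.

For example, suppose that $Y$ is binary with $P_\theta(Y=1)=F(\theta)$, where $F$ has a smooth, positive, log-concave density $f$. Fisher consistent losses have $\partial_\eta L=w(\eta)\{F(\eta)-y\}$, and then $m_3=2w'f+wf'$. So the only loss that improves on order $M^{-2}$ is, up to scale, the one with

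$$\partial_\eta L(y,\eta)=\{F(\eta)-y\}/\sqrt{f(\eta)}.$$

It is strictly convex because $F$ and $1-F$ are log-concave. Its order is exactly $M^{-3}$ unless $f$ is constant on $[-B,B]$, because

$$m_4=-\tfrac12\sqrt f\,\big[(\log f)''-\tfrac12\{(\log f)'\}^2\big].$$

The bracket is the Schwarzian derivative of $F$, the classical measure of departure from a linear-fractional map (Ovsienko and Tabachnikov 2005). This covers the probit and complementary log-log links.

### 3.2 Exponential Families

More response values permit more cancellation.

**Theorem 5.** Suppose that $Y$ takes $r\ge2$ real values and $q_y(\theta)\propto\mu_ye^{y\theta}$, with $\mu_y>0$.

(a) For every $B>0$, $\liminf M^{r+1}\Delta_M^*>0$.

(b) For all sufficiently small $B$, $\Delta_M^*\asymp M^{-(r+1)}$.

(c) For the binomial model with two trials, put $B_0=\sqrt3\operatorname{artanh}(1/\sqrt3)\approx1.14$. Then $\Delta_M^*\asymp M^{-4}$ if $B<B_0$, and $\Delta_M^*\asymp M^{-3}$ if $B>B_0$.

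Part (c) shows that the restriction on $B$ in part (b) cannot be dropped.

## 4. DISCUSSIONS

The spline that best approximates a likelihood need not be the spline that best identifies its parameter. In logistic regression the two goals differ by a full power of $M$ in the bias, and Theorem 3 gives the resulting trade-off between knots and efficiency.

The path of $\tilde L_M^*$ estimates the coefficients of a correctly specified logistic model. It does not reproduce the logistic path on a given data set. Our lower bounds concern the worst case over $\theta$ for one spline loss applied to all observations, as in (1), and a particular design may average out some of the bias. Finally, the optimality of $\tilde L_M^*$ is proved asymptotically. We do not know whether it is exactly optimal for each $M$.

## APPENDIX: PROOFS

We use two standard inequalities for a function $f$ on an interval of length $\ell$ (DeVore and Lorentz 1993). First,

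$$\|f^{(j)}\|_\infty\le C_m\big(\ell^{-j}\|f\|_\infty+\ell^{m-j}\|f^{(m)}\|_\infty\big),\qquad0\le j<m.\tag{A.1}$$

Second, taking a divided difference at the four Chebyshev extrema gives

$$\|f\|_\infty\ge\ell^3\min f'''/192.\tag{A.2}$$

### A.1 Proofs of Lemma 1 and Theorem 1

*Lemma 1.* The derivative of the risk has the sign of $g_0(\eta)-e^\theta g_1(\eta)$. If $\Delta=\epsilon$, then

$$e^\theta g_1(\eta)<g_0(\eta)<e^{\theta'}g_1(\eta)$$

whenever $-B\le\theta<\eta-\epsilon$ and $\eta+\epsilon<\theta'\le B$. This gives positivity and $|d(\eta)|\le\epsilon$. Conversely, $|d|\le\epsilon$ makes the derivative negative just below $\theta-\epsilon$ and positive just above $\theta+\epsilon$. Convexity places all minimizers between these points.

*Construction.* The odd function $\phi$ decreases on $[0,\sinh\sigma]$ to $-\epsilon$ and then increases to infinity. Thus $a$ is well defined and $|\phi|\le\epsilon$ on $[-a,a]$.

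The strictly concave function $x\mapsto\log\{1+x/(\rho-a)\}-x/2$ vanishes at $0$, equals $\epsilon$ at $2a$, and tends to $-\infty$. Thus $h$ is well defined and $h>2a$.

As $\sigma\to0$, we have $\epsilon\sim\sigma^3/6$ and $\sigma^{-3}\phi(\sigma x)\to x^3/12-x/4$. The limit crosses $1/6$ at $x=2$, so $a\sim2\sigma$. Also $\rho-a\to2$, so $h\to0$. Hence $Mh/2+a+\epsilon$ varies continuously from $0$ to $\infty$, and the required $\sigma$ exists.

By (6), the knots of $g_0$ are $c_j-a$ for $1\le j\le M$. Those of $g_1$ are $c_j+a$ for $0\le j<M$. For $|t|\le a$, we have $d(c_j+t)=\phi(t)$. For $a<t<h-a$ and $j<M$,

$$d'(c_j+t)=\frac1{\rho+t}+\frac1{\rho+h-t}-1<0,$$

because $\rho>2$. Hence $|d|\le\epsilon$ on $[c_0-a,c_M+a]=[-B+\epsilon,B-\epsilon]$. The increasing function $\eta+d(\eta)$ maps this interval onto $[-B,B]$, and its inverse is the unique risk minimizer. Therefore $\Delta(\tilde L_M^*)=\epsilon$.

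Since $\sinh\sigma<a<h/2<B/M$, we have $\sigma\to0$ as $M\to\infty$, and $\epsilon\sim a^3/48\le B^3/(48M^3)$.

*Lower bound.* It suffices to consider losses with bias $\epsilon=O(M^{-3})$. We have $\epsilon>0$, since a ratio of linear functions cannot equal $e^\eta$ on an interval. Put $\tau=(48\epsilon)^{1/3}$ and fix $\delta\in(0,1)$. The constants below may depend on $\delta$.

Cut $[-B+2\epsilon,B-2\epsilon]$ into cells at the knots, inserting a cell of length zero at each knot shared by $g_0$ and $g_1$. There are at most $2M+1$ cells. Call a cell *long* if its length is at least $\delta\tau$, and *short* otherwise.

On a cell, $P=g_0'/g_0$ and $Q=-g_1'/g_1$ are nonnegative, and

$$d'=P+Q-1,\qquad d''=Q^2-P^2,\qquad d'''=2(P^3+Q^3).$$

On any subinterval of length $\delta\tau$ of a long cell, $\int(P+Q)\le\delta\tau+2\epsilon$. Linearity of $g_0$ and $g_1$ then gives $P,Q\le(e^{\delta\tau+2\epsilon}-1)/(\delta\tau)=O(1)$. By (A.1), $d'=O(\tau^2)$ and $d''=O(\tau)$. Consequently, on every long cell,

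$$P,\ Q,\ d'''=\tfrac12+O(\tau).\tag{A.3}$$

By (A.2), every cell has length at most $(2+o(1))\tau$.

Consider a maximal run of consecutive long cells. At each knot inside the run, one of $P,Q$ is continuous, and their sum jumps by $O(\tau^2)$. So $d''$ jumps by $O(\tau^2)$. The knots are at least $\delta\tau$ apart, and hence any two cell midpoints $c,c'$ in the run satisfy

$$d''(c')-d''(c)=\{\tfrac12+O(\tau)\}(c'-c).\tag{A.4}$$

For a long cell with midpoint $c$ and length $\ell$, (A.3) gives

$$d(c-\ell/2)-2d(c)+d(c+\ell/2)=d''(c)\ell^2/4+O(\tau^4).$$

The left side is at most $4\epsilon=\tau^3/12$ in absolute value. Thus $\ell>\tau$ implies $|d''(c)|\le(1/3+o(1))\tau$.

By (A.4), two cells of the run that are longer than $\tau$ have midpoints at most $(4/3+o(1))\tau$ apart. There can therefore be at most two such cells, and if there are two, their lengths sum to less than $3\tau$. In all cases, a run of $m$ cells has length at most $(m+1+o(1))\tau$, uniformly over runs.

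The number of runs is at most one more than the number of short cells. Summing lengths gives

$$2B-4\epsilon\le(2M+2)(1+\delta+o(1))\tau.$$

Letting $M\to\infty$ and then $\delta\to0$ yields $\liminf M^3\epsilon\ge B^3/48$. ∎

### A.2 Proof of Theorem 2

*Lower bounds.* Suppose that $g_0$ and $g_1$ are linear on $[s,t]\subset(-B+\epsilon,B-\epsilon)$. Put

$$x=\tfrac12\log\frac{g_0(t)}{g_0(s)}\ge0,\qquad z=\tfrac12\log\frac{g_1(s)}{g_1(t)}\ge0.$$

Then $\alpha(t)-\alpha(s)=x-z$, and linearity gives

$$d\Big(\frac{s+t}2\Big)-\frac{d(s)+d(t)}2=\log\cosh x-\log\cosh z.$$

The left side is at most $2\epsilon$ in absolute value. If $x\ge z$, then $\cosh x\ge\cosh z\cosh(x-z)$, and the case $z\ge x$ is symmetric. Therefore

$$|\alpha(t)-\alpha(s)|\le\operatorname{arccosh}(e^{2\epsilon}),$$

and the right side is asymptotic to $2\sqrt\epsilon$ as $\epsilon\to0$. Summing over cells proves (8). The convergence in (a) follows from $g_0=e^{\alpha+(\eta+d)/2}$ and $g_1=e^{\alpha-(\eta+d)/2}$.

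For (b), we may pass to a subsequence on which $M^2\epsilon$ has a finite limit. For fixed $t_0<\dots<t_m$ in $(-B,B)$, the same bound gives

$$\sum_i|\alpha(t_i)-\alpha(t_{i-1})|\le(2M+m)\operatorname{arccosh}(e^{2\epsilon}).$$

Let $M\to\infty$ and take the supremum over partitions. This gives $V\le4\lim M\sqrt\epsilon$.

*Attainment.* Approximate $\omega$ uniformly on $[-B,B]$ by a function $\bar\omega$ with slopes in $\{0,\pm\frac12\}$, as follows. On each interval of a fine partition, move with slope $\pm\frac12$ to the value of $\omega$ at the right endpoint, and then stay constant. Extend $\bar\omega$ by constants to $[-B-1,B+1]$.

Its total variation is at most $V$, and $\bar\omega(-B)=\bar\omega(B)$. So its rising blocks have total length at most $V$, as do its falling blocks. Let $\bar g_0,\bar g_1$ belong to $L_{\bar\omega}$. For small $\epsilon$, we build $g_0,g_1$ block by block, matching $\bar g_0,\bar g_1$ at block endpoints.

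On a flat block, interpolate both functions on a common grid of spacing $h$. On each cell, $d$ is a translate of the function $\phi$ in (5), now with $\rho=(h/2)\coth(h/4)=2+O(h^2)$. Thus $d=O(h^3)$, and $O(\epsilon^{-1/3})$ knots ensure $|d|\le\epsilon$.

On a rising block, $\bar g_1$ is constant and $\bar g_0\propto e^\eta$. Set $g_1=\bar g_1$. For $g_0$, use two end cells of length $\sqrt\epsilon$ and as few inner cells of length at most $4\sqrt\epsilon$ as possible. Interpolate the values $e^{-\epsilon}\bar g_0$ at the interior nodes. The resulting $g_0$ is increasing. Hoeffding's lemma,

$$0\le\log(1-t+te^u)-tu\le u^2/8,\qquad0\le t\le1,$$

gives $-\epsilon\le d\le\epsilon$ on the inner cells and $-\epsilon\le d\le\epsilon/2$ on the end cells.

Treat falling blocks symmetrically, placing the knots in $g_1$. Extend both functions linearly outside $[-B-1,B+1]$. Each has at most $V/(4\sqrt\epsilon)+O(\epsilon^{-1/3})$ knots, and the bias is at most $\epsilon$ by Lemma 1.

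For any $\delta>0$, the choice $\epsilon=(V+\delta)^2/(16M^2)$ thus gives losses that lie in $\mathcal S_M$ for large $M$. Their derivatives converge uniformly on $[-B,B]$ to those of $L_{\bar\omega}$. A diagonal argument with $\delta\to0$ and $\bar\omega\to\omega$ completes the proof. ∎

### A.3 Proofs of Corollary 1 and Theorem 3

Write $\pi(t)=e^t/(1+e^t)$, $\theta_i=\eta_0(\mathbf x_i)$, and $w=g_0+g_1$. By (4),

$$\partial_\eta\tilde L(y,\eta)=w(\eta)\{\pi(\eta+d(\eta))-y\}.\tag{A.5}$$

*Corollary 1.* For $\tilde L_M^*$, the curvature is at least $2c=e^{-B/2}$ everywhere, and $w(\theta_i)\le C(B)$. By Hoeffding's inequality, with probability at least $1-\delta$, every coordinate of $n^{-1}\sum_iw(\theta_i)\{y_i-\pi(\theta_i)\}\mathbf z_i$ is at most $\lambda/2$ in absolute value for all the stated $\lambda$.

Put $u=\tilde\gamma(\lambda)-\gamma^*$ and $\epsilon=\Delta(\tilde L_M^*)$. Comparing objective values and using (A.5),

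$$c\|u\|_n^2+\tfrac\lambda2\|u_{S^c}\|_{\ell_1}\le\tfrac{3\lambda}2\|u_S\|_{\ell_1}+C\epsilon\|u\|_n.$$

Either $\|u\|_n\le2C\epsilon/c$, or the last term is at most $c\|u\|_n^2/2$. In the second case $\|u_{S^c}\|_{\ell_1}\le3\|u_S\|_{\ell_1}$, and so $\|u\|_n\le3\lambda|S|^{1/2}/(c\nu)$. Theorem 1 bounds $\epsilon$. ∎

*Theorem 3.* Since $\Delta_M^*$ is nonincreasing, Theorem 1 gives $\Delta_M^*\asymp(M+1)^{-3}$ for all $M$. This proves (a).

We next show that an asymptotically unbiased sequence converging to $L$ tracks $L$, where $L$ is the exponential or logistic loss. Let $w_n,d_n$ belong to $\tilde L^{[n]}$ and $w$ to $L$. Fix $u$ and put $t_i=\mathbf z_i'u/\sqrt n$. By (A.5), the change in the summed loss from $\gamma^*$ to $\gamma^*+u/\sqrt n$ is

$$\sum_i\int_0^{t_i}w_n(\theta_i+t)\big[\pi\{\theta_i+t+d_n(\theta_i+t)\}-\pi(\theta_i)\big]dt-\sum_i\{y_i-\pi(\theta_i)\}\int_0^{t_i}w_n(\theta_i+t)\,dt.$$

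Uniformly in these integrals, $w_n(\theta_i+t)=w(\theta_i)+o(1)$, and the bracket equals $\pi'(\theta_i)t+o(n^{-1/2})$. Replacing $w_n(\theta_i+t)$ by $w(\theta_i)$ in the second sum causes a centered error with variance $o(1)$. The change is therefore

$$\tfrac12u'Hu-u'W_n+o_P(1),\tag{A.6}$$

where

$$H=E[w(\eta_0)v\mathbf{ZZ}'],\qquad W_n=n^{-1/2}\sum_iw(\theta_i)\{y_i-\pi(\theta_i)\}\mathbf z_i.$$

The same expansion holds for $L$ itself. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard 1991). Applying this after adding $u'W_n$ shows that both expansions are locally uniform in $u$.

For $\lambda\le K/\sqrt n$, the penalty $n\lambda\|\beta\|_{\ell_1}$ is convex and $K\sqrt p$-Lipschitz in $u$. Adding it to the quadratic in (A.6) gives a uniformly strongly convex function, whose minimizer is $O_P(1)$ uniformly in $\lambda$. By convexity, all minimizers for either loss lie within $o_P(1)$ of this point, uniformly in $\lambda$. This proves tracking.

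At $\lambda=0$, that point is $H^{-1}W_n$. Since $w(\eta_0)=v^{-1/2}$ for the exponential loss and $w=1$ for the logistic loss, its limiting law is $N(0,\Sigma_{\exp})$ or $N(0,\Sigma_{\rm ML})$, respectively.

In (b), $(M_n+1)^2\Delta\to0$, so Theorem 2(a) gives convergence to $L_{\exp}$. In (c), sufficiency follows by using the sequence of Theorem 2(b) for the logistic loss. If $M_n/n^{1/4}\not\to\infty$, then (b) applies along a subsequence, which proves necessity. ∎

### A.4 Proof of Theorem 4

Let $\psi$, $\tilde\psi$, and $q$ be the vectors with coordinates $\partial_\eta L(y,\cdot)$, $\partial_\eta\tilde L(y,\cdot)$, and $q_y$. Thus $m_{i+1}=\langle\psi^{(i)},q\rangle$.

*Part (a).* Divide $[-B,B]$ into $M+1$ cells of length $h$, and let $x\in[0,1]$ be the relative position of $\eta$ in its cell. Let $b_i$ be the $i$th Bernoulli polynomial divided by $i!$. Then $b_0=1$, $b_i'=b_{i-1}$, and $b_i(0)=b_i(1)$ for $i\ne1$. In the manner of the Euler–Maclaurin formula, set

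$$G(\eta)=\sum_{i=0}^{k-1}\xi_ih^ib_i(x)\psi^{(i)}(\eta),\qquad\xi_i=(-1)^i(1-i).$$

Because $\xi_1=0$, the function $G$ is continuous, and the hypothesis gives $\langle G,q\rangle=0$.

For $i\le k-3$, the coefficient of $h^ib_i\psi^{(i+2)}$ in $G''$ is $\xi_i+2\xi_{i+1}+\xi_{i+2}=0$. So $G''=O(h^{k-2})$ within cells, and the linear interpolant $\tilde\psi$ of $G$ at the nodes satisfies $\langle\tilde\psi,q\rangle=O(h^k)$.

The nodal values of $G$ are those of a smooth function within $O(h^2)$ of $\psi$ in the $C^1$ norm. For small $h$, all slopes of $\tilde\psi$ therefore exceed a positive constant. Extend $\tilde\psi$ linearly and integrate. The risk at $\theta$ is then uniformly strongly convex, and its derivative at $\eta=\theta$ is $O(h^k)$. Hence the bias is $O(h^k)$.

The lower bounds rest on the following lemma.

**Lemma 2.** Let $k\ge2$. Suppose that, along a sequence $M\to\infty$, losses in $\mathcal S_M$ have $M^k\Delta\to0$ and bounded $\tilde\psi(0)$. Then a subsequence of the $\tilde\psi$ converges locally uniformly on $(-B,B)$ to a locally Lipschitz, nondecreasing $\psi$ satisfying, almost everywhere,

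$$\langle\psi,q^{(j)}\rangle+j\langle\psi',q^{(j-1)}\rangle=0,\qquad0\le j\le k.\tag{A.7}$$

The second term is absent for $j=0$. The conclusion also holds if $q$ is multiplied by a smooth positive scalar function.

*Proof.* Work on a compact interval $J\subset(-B,B)$ containing $0$, and write $\epsilon=\Delta$ and $f=\langle\tilde\psi,q\rangle$. For large $M$ and $\eta\in J$, the definition of the bias gives

$$\langle\tilde\psi(\eta),q(\eta-\epsilon)\rangle\ge0\ge\langle\tilde\psi(\eta),q(\eta+\epsilon)\rangle,$$

whatever the normalization of $q$. Hence $|f(\eta)|\le C\epsilon\|\tilde\psi(\eta)\|$. All coordinates of $\tilde\psi(t)-\tilde\psi(s)$ have the same sign, so

$$\|\tilde\psi(t)-\tilde\psi(s)\|\le C|\langle\tilde\psi(t)-\tilde\psi(s),q(t)\rangle|\le C'\epsilon\|\tilde\psi(t)\|+C'(\epsilon+|t-s|)\|\tilde\psi(s)\|.$$

Taking $s=0$ shows that $\tilde\psi$ is uniformly bounded on $J$. It follows that $f=O(\epsilon)$ and

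$$\|\tilde\psi(t)-\tilde\psi(s)\|\le C(\epsilon+|t-s|).\tag{A.8}$$

The Arzelà–Ascoli argument gives a uniformly convergent subsequence with a Lipschitz limit.

Cut $J$ at all knots and at further points, obtaining $O(M)$ cells of length at most $1/M$. Within cells,

$$f^{(j)}=\langle\tilde\psi,q^{(j)}\rangle+j\langle\tilde\psi',q^{(j-1)}\rangle.\tag{A.9}$$

Choose $\delta_M\to0$ with $M^k\epsilon/\delta_M^k\to0$. On cells of length $\ell\ge\delta_M/M$, (A.8) bounds $\tilde\psi'$ and hence $f^{(k+1)}$. By (A.1),

$$|f^{(j)}|\le C(\epsilon\ell^{-j}+\ell^{k+1-j})\to0$$

uniformly on these cells, for $j\le k$. On each remaining cell, (A.8) gives $\int|f^{(j)}|\le C(\ell+\epsilon)$, and these bounds sum to $O(\delta_M+M\epsilon)\to0$.

Thus the right side of (A.9) tends to zero in $L^1(J)$. It also converges, in the sense of distributions, to the left side of (A.7). A diagonal argument over $J$ proves the lemma. ∎

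*Part (b).* If the assertion fails, Lemma 2 shows that the smooth function $\psi$ satisfies (A.7). These identities say that

$$U(s,t)=\langle\psi(s)+(t-s)\psi'(s),q(t)\rangle$$

is $(t-s)^{k+1}$ times a smooth function. Since $\partial_sU=(t-s)\langle\psi''(s),q(t)\rangle$, the inner product $\langle\psi''(s),q(t)\rangle$ is $(t-s)^{k-1}$ times a smooth function. Differentiate it up to $k-2$ times in $s$ and set $t=s$. For smooth $\psi$, we conclude that

$$\text{(A.7) implies }\ m_1\equiv0\ \text{ and }\ m_3\equiv\dots\equiv m_{k+1}\equiv0.\tag{A.10}$$

This contradicts the hypothesis. ∎

### A.5 Proof of Theorem 5

Use the unnormalized weights $q_y(\theta)=\mu_ye^{y\theta}$. Let $D$ denote differentiation and put $T(z)=\prod_y(z-y)$. Then $T(D)q=0$, and $q,\dots,q^{(r-1)}$ form a basis at every point.

For a locally Lipschitz $\psi$, set $u_j=\langle\psi,q^{(j)}\rangle$ and $u=u_1$. Since $\langle\psi',q^{(j)}\rangle=u_j'-u_{j+1}$, condition (A.7) reads $u_0=0$ and $(j-1)u_j=ju_{j-1}'$ for $1\le j\le k$. Equivalently,

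$$u_0=0,\qquad u_j=ju^{(j-1)}\quad(1\le j\le k).\tag{A.11}$$

When this holds, we have, for polynomials $R$ of degree at most $k$ and for $0\le j<k$,

$$\langle\psi,R(D)q\rangle=R'(D)u,\qquad\langle\psi',q^{(j)}\rangle=-u^{(j)}.\tag{A.12}$$

*Part (a).* Suppose that $M^{r+1}\Delta\to0$ along some sequence of losses. Eventually $\tilde\psi(0)\ne0$, since otherwise $0$ minimizes every risk and $\Delta\ge B$. Rescale so that $\|\tilde\psi(0)\|=1$, and apply Lemma 2 with $k=r+1$.

Taking $R=T$ and $R=zT$ in (A.12) gives $T'(D)u=0$ and $T(D)u=0$. The polynomials $T$ and $T'$ are coprime, so $u=0$. By (A.11), $\psi=0$, which contradicts $\|\psi(0)\|=1$.

*Part (b).* The numbers $T'(y)$ take both signs, so there are $a_y>0$ with $\sum_ya_yT'(y)=0$. Let $u$ solve $T'(D)u=0$ with

$$u^{(j)}(0)=-\sum_ya_yy^j,\qquad0\le j\le r-2.$$

The differential equation gives the same formula for $j=r-1$.

Define a smooth $\psi$ by imposing (A.11) for $j\le r-1$. Because $T(D)q=0$ and $T'(D)u=0$, it also holds for $j=r$. By (A.12) and the invertibility of the Vandermonde matrix, $\mu_y\psi_y'(0)=a_y>0$. So $\psi'$ is positive on $[-B,B]$ for small $B$.

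By (A.10), $m_1\equiv0$ and $m_3\equiv\dots\equiv m_{r+1}\equiv0$. Theorem 4(a) now gives $\Delta_M^*=O(M^{-(r+1)})$, and part (a) gives the matching lower bound.

*Part (c).* Code the responses as $-1,0,1$, so that $T'(z)=3z^2-1$. As in part (b), solutions of (A.11) with $k=3$ correspond exactly to solutions of $u''=u/3$. Solving (A.12) gives

$$q_0\psi_0'=-2u/3,\qquad q_{\pm1}\psi_{\pm1}'=-(u/3\pm u')/2.$$

Thus $\psi$ is nondecreasing if and only if $|u'|\le-u/3$. A nonzero solution that satisfies this inequality at some point has the form $u=-C\cosh\{(\eta-\eta_*)/\sqrt3\}$ with $C>0$. It satisfies the inequality exactly when $|\eta-\eta_*|\le B_0$, and strictly in the interior.

If $B<B_0$, take $\eta_*=0$. The argument of part (b) gives $\Delta_M^*\asymp M^{-4}$.

If $B>B_0$, there is no nonzero nondecreasing solution on $(-B,B)$. Lemma 2 with $k=3$, normalized as in part (a), then gives $\liminf M^3\Delta_M^*>0$. The loss $(1-y)e^{\eta/2}+(1+y)e^{-\eta/2}$ has positive curvature and $m_1\equiv m_3\equiv0$, so Theorem 4(a) supplies the matching upper bound. ∎

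## REFERENCES

Anceschi, N., Castiglione, C., Rigon, T., Zanella, G., and Durante, D. (2024), "Optimal and Computationally Tractable Lower Bounds for Logistic Log-Likelihoods," arXiv:2410.10309.

Anscombe, F. J. (1964), "Normal Likelihood Functions," *Annals of the Institute of Statistical Mathematics*, 16, 1–19.

Bühlmann, P., and van de Geer, S. (2011), *Statistics for High-Dimensional Data*, Berlin: Springer.

Buja, A., Stuetzle, W., and Shen, Y. (2005), "Loss Functions for Binary Class Probability Estimation and Classification: Structure and Applications," technical report, University of Pennsylvania.

DeVore, R., and Lorentz, G. (1993), *Constructive Approximation*, New York: Springer.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004), "Least Angle Regression," *The Annals of Statistics*, 32, 407–499.

Friedman, J., Hastie, T., and Tibshirani, R. (2000), "Additive Logistic Regression: A Statistical View of Boosting," *The Annals of Statistics*, 28, 337–407.

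Knight, K., and Fu, W. (2000), "Asymptotics for Lasso-Type Estimators," *The Annals of Statistics*, 28, 1356–1378.

Marlin, B., Khan, M. E., and Murphy, K. (2011), "Piecewise Bounds for Estimating Bernoulli-Logistic Latent Gaussian Models," in *Proceedings of the 28th International Conference on Machine Learning*.

Ovsienko, V., and Tabachnikov, S. (2005), *Projective Differential Geometry Old and New*, Cambridge: Cambridge University Press.

Park, M., and Hastie, T. (2007), "L₁ Regularization Path Algorithm for Generalized Linear Models," *Journal of the Royal Statistical Society, Ser. B*, 69, 659–677.

Pollard, D. (1991), "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7, 186–199.

Reid, M., and Williamson, R. (2010), "Composite Binary Losses," *Journal of Machine Learning Research*, 11, 2387–2422.

Rosset, S., and Zhu, J. (2007), "Piecewise Linear Regularized Solution Paths," *The Annals of Statistics*, 35, 1012–1030.

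Yuan, M., and Zou, H. (2009), "Efficient Global Approximation of Generalized Nonlinear ℓ₁-Regularized Solution Paths and Its Applications," *Journal of the American Statistical Association*, 104, 1562–1574.
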